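# Minimax Eigenvalue Shrinkage With Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue shrinkage has two separate theories. One gives estimators that are exactly minimax at every sample size. The other gives estimators that approach the best rotation-equivariant risk in high dimension. We show that a single estimator can do both. It is obtained by deleting the two nearest neighbours of each eigenvalue from Stein's shrinkage formula and then applying isotonic regression. It has no tuning parameter. For symmetric matrix denoising, and for Gaussian precision matrix estimation under an invariant quadratic loss, it is minimax in every dimension. Its regret against the oracle is optimal up to logarithms, with no assumption on the spectrum. Under Stein's loss, we prove that Stein's 1975 covariance estimator is never minimax, and that it does not dominate the sample covariance when $n$ exceeds a constant times $p^2$. A safeguarded version of our estimator has both guarantees under that loss.

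## 1 Introduction

We consider the estimation of a symmetric $p\times p$ matrix about whose eigenvectors nothing is known. The observation is either the matrix plus Gaussian noise, or $n$ Gaussian vectors whose precision matrix is the target. The natural procedures are *spectral*: they keep the observed eigenvectors and replace the observed eigenvalues by functions of the observed spectrum. The best spectral estimator depends on the unknown spectrum. We call it the *oracle*, and we call the excess risk over it the *regret*.

Two guarantees are desirable. The first is minimaxity. In these problems the minimax risk is attained by an estimator of constant risk, so a minimax rule is never worse than that baseline, whatever the true matrix. The second is small regret, which says that the rule collects almost all of the available gain. The classical minimax rules come with no regret guarantee, and the high-dimensional optimal rules come with no exact risk guarantee.

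The obvious candidate for both is the isotonized covariance estimator of Stein (1975). It has long performed very well in simulations (Lin and Perlman, 1985), but little has been proved about its risk (Rajaratnam and Vincenzi, 2016). To our knowledge, two questions have remained open. Is Stein's estimator minimax, or at least uniformly better than the sample covariance? Does any estimator have both guarantees? We answer no to the first and yes to the second. Our contributions are the following.

- In Section 2, we give a closed-form matrix denoiser that is minimax for every $p$. Its regret is $O(p\log^5p)$ for every signal, against a minimax risk of order $p^2$. No estimator has worst-case regret below $p$.
- In Section 3, we prove the analogous statements for precision matrices, for all $n\ge p$.
- In Section 4, we answer the question about Stein's estimator. We also construct a minimax estimator under Stein's loss with regret $O((p/n)\log^6n)$.

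**Notation and convention.** We assume $p\ge2$ and list eigenvalues in increasing order. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_{\mathrm F}$. The Euclidean projection on a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. A pair of indices is *far* if $|i-j|\ge2$. Finally, $\mathcal W=\{\lambda\in\mathbb R^p:\lambda_1<\dots<\lambda_p\}$, and $\mathrm dU$ is the Haar probability on orthogonal matrices $U=[u_1,\dots,u_p]$.

### 1.1 Related work

**Minimax shrinkage.** James and Stein (1961) found the minimax covariance risk. Takemura (1984) and Dey and Srinivasan (1985) gave minimax spectral estimators. Efron and Morris (1976) and Kubokawa and Srivastava (2008) studied precision matrices under data-weighted quadratic losses. We use two ideas from this literature. One is unbiased risk estimation (Stein, 1975, 1981; Haff, 1991). The other is that enforcing the order of the eigenvalues can only help (Sheena and Takemura, 1992). The effect of Stein's isotonization was examined by Naul et al. (2016).

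**Optimal shrinkage in high dimension.** Ledoit and Péché (2011) and Bun et al. (2016) identified the limiting oracles. Ledoit and Wolf (2018, 2022) constructed asymptotically optimal covariance estimators, one of which smooths Stein's formula with a bandwidth. Semerjian (2024) recovered the optimal denoiser as a limit of optimal polynomial estimators. Recent proposals include higher-order shrinkage (Bodnar et al., 2026) and hierarchical Bayes approximations of the oracle (Yekutieli et al., 2026). Lin and Pan (2024) obtained explicit rates. Their results cover non-Gaussian data and an oracle that sees the realized eigenvectors, but they require regular edges and a regular bulk. Ours are Gaussian, hold for every spectrum, and include exact minimaxity.

**Random matrix theory.** Our regret bound derives local laws from changes of variables in the eigenvalue density, a method used by Johansson (1998). It also needs a bound on the eigenvalue density. Aizenman et al. (2017) proved a global bound of this kind for Gaussian perturbations, and we prove one that adapts to the local spectrum. The three-point identities below are those of the Calogero–Sutherland models.

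## 2 Matrix denoising using a truncated shrinkage rule

We observe $Y=M+Z$, where $M$ is symmetric and $Z$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The risk is $\mathcal R(\hat M,M)=\mathbb E\|\hat M-M\|_{\mathrm F}^2$. The minimax risk is $p(p+1)/2$, which is the risk of $Y$.

Write $Y=U\operatorname{diag}(\lambda)U^\top$. The density of $\lambda$ on $\mathcal W$ is
$$\rho(\lambda)\propto\prod_{i<j}(\lambda_j-\lambda_i)\,e^{G(\lambda)},\tag{1}$$
with $G(\lambda)=-|\lambda|^2/2+\log\int\exp(\sum_j\lambda_ju_j^\top Mu_j)\,\mathrm dU$. Set
$$\xi_j=\mathbb E[u_j^\top Mu_j\mid\lambda]=\lambda_j+\partial_jG(\lambda).$$
The risk of $U\operatorname{diag}(\theta(\lambda))U^\top$ equals $\mathcal R^*(M)+\mathbb E|\theta-\xi|^2$, where $\mathcal R^*(M)$ is the oracle risk.

Stein's formula in this model is $\theta=\lambda-H$, with $H_j=\sum_{i\ne j}(\lambda_j-\lambda_i)^{-1}$. We keep only the far pairs:
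$$h_j=\sum_{i:\,|i-j|\ge2}\frac1{\lambda_j-\lambda_i},\qquad\hat\theta=\Pi_{\{\theta_1\le\dots\le\theta_p\}}(\lambda-h),\qquad\hat M=U\operatorname{diag}(\hat\theta)U^\top.\tag{2}$$
After diagonalization, this takes $O(p^2)$ operations.

**Theorem 1.** *For every $p$ and every symmetric $M$:*

1. *$\mathcal R(\hat M,M)\le p(p+1)/2-\mathbb E\sum_{k=1}^{p-2}(\lambda_{k+2}-\lambda_k)^{-2}$. Thus $\hat M$ is minimax, and it is strictly better than $Y$ if $p\ge3$.*
2. *$\mathcal R(\hat M,M)-\mathcal R^*(M)\lesssim p\log^5p$.*

*Moreover, every estimator $\tilde M$ satisfies $\sup_M\{\mathcal R(\tilde M,M)-\mathcal R^*(M)\}\ge p$.*

The oracle is the posterior mean under the uniform prior on the rotations of $M$. Hence $\hat M$ is within $O(p\log^5p)$ of the Bayes risk for all rotation-invariant priors at once.

We prove the first claim here, using three elementary lemmas from Appendix A. By Lemma 1, $\xi$ is nondecreasing, so $|\hat\theta-\xi|\le|\lambda-h-\xi|$. Integration by parts (Lemma 2) gives
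$$\mathbb E|\lambda-h-\xi|^2-\mathbb E|\lambda-\xi|^2=\mathbb E\big[|H-h|^2-|H|^2-2\operatorname{div}h\big].\tag{3}$$
Let $g_k=\lambda_{k+1}-\lambda_k$, with $1/g_0=1/g_p=0$, and let $\Phi=\sum_{j\ge i+2}(\lambda_j-\lambda_i)^{-2}$. Then $H_j-h_j=1/g_{j-1}-1/g_j$ and $\operatorname{div}h=-2\Phi$. In $|H|^2$, the cross terms of each triple of indices cancel, so $|H|^2=2\sum_kg_k^{-2}+2\Phi$. The bracket in (3) therefore equals
$$2\Phi-2\sum_{k=1}^{p-2}\frac1{g_kg_{k+1}}\le\Big(\frac{2\pi^2}3-8\Big)\sum_{k=1}^{p-2}\frac1{(\lambda_{k+2}-\lambda_k)^2}.$$
The inequality uses Lemma 3 and $g_kg_{k+1}\le(g_k+g_{k+1})^2/4$. Since $8-2\pi^2/3>1$, the claim follows.

The regret bound comes from a general result, which we use again in Section 3. Let $N\ge\max(p,3)$. Let $\lambda$ have a density of the form (1) for some smooth $G$, and put $\xi=\lambda+\nabla G(\lambda)$. Given $\tau\in[0,N^{-1/2}]$ and a vector $\zeta=\zeta(\lambda)$, define
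$$\mathcal K=\{\theta:\ j\mapsto e^{-\tau\lambda_j}(\theta_j-\zeta_j)\text{ is nondecreasing}\}.$$
We assume that the following conditions hold whenever $\lambda$ belongs to a set $\mathsf A$.

**H1 (Order).** The vector $\xi$ is nondecreasing and belongs to $\mathcal K$.

**H2 (Semiconvexity).** If $|v|_\infty\le1$, then $G(\lambda+v)\ge G(\lambda)+\langle\nabla G(\lambda),v\rangle-|v|^2$.

**H3 (Regularity of the constraint).** We have $|\zeta_j-\zeta_i|\le2|\lambda_j-\lambda_i|$ for all $i,j$, and $\tau|\xi-\zeta|_\infty\le1$.

**Proposition 1.** *Assume H1 to H3. Outside an event of probability at most $N^{-100}+\mathbb P(\lambda\notin\mathsf A)$,*
$$|\Pi_{\mathcal K}(\lambda-h)-\xi|^2\lesssim p\log^5N.$$

The proof is in Appendix B. The coordinates of $\lambda-h-\xi$ can be as large as the local eigenvalue density. Their local partial sums are, up to logarithms, no larger, and isotonic regression is controlled by partial sums. The main difficulty is to bound the local density for an arbitrary spectrum. We do this by converting the monotonicity of $\xi$ into a differential inequality for the trace of the resolvent.

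## 3 Precision matrix estimation using the same truncation

Let $X_1,\dots,X_n$ be i.i.d. $\mathrm N(0,\Sigma)$, with $n\ge p$ and $\Omega=\Sigma^{-1}$. Write
$$S=\sum_iX_iX_i^\top=U\operatorname{diag}(l)U^\top,\qquad x_j=\log l_j,\qquad W=\Sigma^{-1/2}S\Sigma^{-1/2}.$$
We use the risk
$$\mathcal R(\hat\Omega,\Sigma)=\mathbb E\|S^{1/2}(\hat\Omega-\Omega)S^{1/2}\|_{\mathrm F}^2,$$
which is invariant under all linear changes of coordinates. On spectral estimators, this loss differs from $\operatorname{tr}[(\hat\Omega-\Omega)^2S^2]$, considered by Kubokawa and Srivastava (2008), by a term that does not involve the estimator.

Put $A_j=l_ju_j^\top\Omega u_j$ and $a_j=\mathbb E[A_j\mid l]$. The risk of $U\operatorname{diag}(b_j/l_j)U^\top$ is
$$\mathbb E\big[|b|^2-2\langle b,a\rangle+\operatorname{tr}W^2\big]=\mathcal R^*(\Sigma)+\mathbb E|b-a|^2.\tag{4}$$
Stein's coefficients and the James–Stein constants are
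$$\alpha_j=n+\sum_{i\ne j}\frac{l_j+l_i}{l_j-l_i},\qquad c_j=n-p+2j-1.$$
We replace the nearest-neighbour terms of $\alpha_j$ by their signs:
$$\beta_j=n+\sum_{i:\,|i-j|=1}\operatorname{sign}(j-i)+\sum_{i:\,|i-j|\ge2}\frac{l_j+l_i}{l_j-l_i}.$$
Let $\hat\beta$ be the projection of $\beta$ on the cone $\mathcal C=\{b:\ b_j/l_j\text{ is nonincreasing}\}$. This is a weighted isotonic regression. Our estimator is $\hat\Omega=U\operatorname{diag}(\hat\beta_j/l_j)U^\top$.

**Theorem 2.** *Let $n\ge p$. The minimax risk is $\mathfrak r=np(p+1)-p(p^2-1)/3$. The estimator $\hat\Omega$ is positive definite, and for every $\Sigma$:*

1. *$\mathcal R(\hat\Omega,\Sigma)\le\mathfrak r$.*
2. *$\mathcal R(\hat\Omega,\Sigma)-\mathcal R^*(\Sigma)\lesssim np\log^5n$.*

*Moreover, every estimator has worst-case regret at least $np$.*

The regret is thus a fraction $O(p^{-1}\log^5n)$ of the minimax risk. The condition number of $\Sigma$ is unrestricted, and the case $n=p$ is included. The proof is in Appendix C.

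## 4 Covariance estimation under Stein's loss

In the model of Section 3, let
$$\mathcal R_{\mathrm S}(\hat\Sigma,\Sigma)=\mathbb E\big[\operatorname{tr}(\hat\Sigma\Omega)-\log\det(\hat\Sigma\Omega)-p\big],$$
and let $\mathcal R^*_{\mathrm S}(\Sigma)$ be the oracle risk. The minimax risk is $\mathfrak r_{\mathrm S}=\sum_j\log c_j-\mathbb E\log\det W$ (James and Stein, 1961). The sample covariance $S/n$ has the larger constant risk $\mathfrak r_{\mathrm S}+\sum_j\log(n/c_j)$.

Stein's estimator $\hat\Sigma^{\mathrm{St}}$ starts from the eigenvalues $l_j/\alpha_j$. It pools adjacent indices, giving a block $B$ the value $\sum_Bl_j/\sum_B\alpha_j$, until the values are positive and ordered (Lin and Perlman, 1985).

To define our estimator, fix $\gamma<1$ and suppose that $p\le\gamma n$. Let $\bar\beta$ be $\hat\beta$ with each coordinate clipped to $\mathsf I=[(1-\sqrt\gamma)^2n/4,\ 9n]$. Set $b=\bar\beta$ if $|\bar\beta-c|^2>np\log^6n$, and $b=c$ otherwise. Then put $\hat\Sigma=U\operatorname{diag}(l_j/b_j)U^\top$.

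**Theorem 3.**

1. *For all $n\ge p\ge2$, $\hat\Sigma^{\mathrm{St}}$ is not minimax.*
2. *There is a universal $C_0$ such that, if $n\ge C_0p^2$, then $\mathcal R_{\mathrm S}(\hat\Sigma^{\mathrm{St}},\Sigma)>\mathcal R_{\mathrm S}(S/n,\Sigma)$ for some $\Sigma$.*
3. *If $n\ge n_0(\gamma)$ and $p\le\gamma n$, then for every $\Sigma$,*
$$\mathcal R_{\mathrm S}(\hat\Sigma,\Sigma)\le\min\Big\{\mathfrak r_{\mathrm S},\ \mathcal R^*_{\mathrm S}(\Sigma)+C_\gamma\frac pn\log^6n\Big\}.$$

The proof is in Appendix D. Both failures of Stein's estimator are caused by isolated pairs of eigenvalues. The interaction inside such a pair is exactly what our truncation removes.

## 5 Conclusion

Exact minimaxity and near-optimal regret are compatible, and under quadratic losses a small change to Stein's formula achieves both. We did not optimize the logarithms, and we do not know whether they can be removed. Under Stein's loss, our guarantee needs a safeguard and a large sample. Rectangular signals, the case $p>n$ and non-Gaussian noise are natural extensions.

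## A Auxiliary results

In the Wishart model, the density of $x$ on $\mathcal W$ is proportional to
$$\prod_{i<j}\sinh\frac{x_j-x_i}2\cdot e^{n\sum_jx_j/2}F(x),\qquad F(x)=\int\exp\Big(-\frac12\sum_je^{x_j}u_j^\top\Omega u_j\Big)\mathrm dU.\tag{5}$$
Its logarithmic gradient is $(\alpha-a)/2$.

Let $\sigma_j$ be the eigenvalues of $\Sigma$. Both $A_j$ and $l_j/\sigma_j$ lie between the extreme eigenvalues of $W$. The square roots of these lie in $[\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** *In the denoising model, $\xi$ is nondecreasing. In the Wishart model, $a\in\mathcal C$.*

*Proof.* We use the exchange argument of Sheena and Takemura (1992). Let $B_j=u_j^\top Mu_j$. Given $\lambda$, the matrix $U$ has density proportional to $\exp\sum_k\lambda_kB_k$. Exchanging $u_i$ and $u_j$ preserves Haar measure and changes the sign of $B_j-B_i$. It multiplies the density by $e^{-(\lambda_j-\lambda_i)(B_j-B_i)}$. Hence $\mathbb E[B_j-B_i\mid\lambda]\ge0$ for $i<j$. For the Wishart model, replace $(\lambda,M)$ by $(l,-\Omega/2)$. ∎

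**Lemma 2.** *In the denoising model, $\mathbb E\langle h,\lambda-\xi\rangle=\mathbb E[\langle h,H\rangle+\operatorname{div}h]$. In the Wishart model, $\mathbb E\langle v,a\rangle=\mathbb E[\langle v,\alpha\rangle+2\operatorname{div}_xv]$ for $v=\beta$ and for every bounded Lipschitz $v(x)$.*

*Proof.* For a far pair, $\rho/(\lambda_j-\lambda_i)$ is smooth on $\overline{\mathcal W}$ and still contains every factor $g_k$. So $\rho h$ vanishes on $\partial\mathcal W$, and $\int\operatorname{div}(\rho h)=0$. All terms, including $|h|^2$, are integrable: each singularity is bounded by the inverse of a product of at most two distinct Vandermonde factors.

The same argument applies to (5). There, every term is bounded by a constant times $(1+|l|)\prod_jl_j^{c_j/2}e^{-\epsilon l_j}$ for some $\epsilon>0$. This is integrable in $x$ because $c_j\ge1$. ∎

**Lemma 3.** *Let $\varphi(t)=t^{-2}$ or $\varphi(t)=\sinh^{-2}(t/2)$. For $\lambda\in\mathcal W$,*
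$$\sum_{j\ge i+2}\varphi(\lambda_j-\lambda_i)\le\frac{\pi^2}3\sum_k\varphi(\lambda_{k+2}-\lambda_k).$$

*Proof.* The function $\varphi$ is convex and decreasing, and $\varphi(rt)\le r^{-2}\varphi(t)$ for $r\ge1$. If $j-i\in\{2r,2r+1\}$, it follows that
$$\varphi(\lambda_j-\lambda_i)\le r^{-3}\sum_{s=0}^{r-1}\varphi(\lambda_{i+2s+2}-\lambda_{i+2s}).$$
Sum over $i$, then over $j-i$, and use $2\sum_rr^{-2}=\pi^2/3$. ∎

Write $W=TT^\top$ with $T$ lower triangular. Its entries are independent, $T_{jj}^2\sim\chi^2_{n-j+1}$, and the entries below the diagonal are standard normal. The next lemma is a block form of the limit studied by Takemura and Sheena (2005).

**Lemma 4.** *Let $\Sigma=\operatorname{diag}(s_1\Theta_1,\dots,s_r\Theta_r)$, with fixed positive definite blocks $\Theta_k$ and $s_k/s_{k+1}\to\infty$. Let $T_k$ be the $k$-th diagonal block of $T$. Almost surely, the $k$-th group of eigenvalues of $S/s_k$, counted from the top, converges to the spectrum of $T_k^\top\Theta_kT_k$. The corresponding $A_j$ converge to $|Tv_j|^2$, where the $v_j$ are the unit eigenvectors of that matrix, extended by zero.*

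*Proof.* The singular value decomposition of $\Sigma^{1/2}T$ shows that $Q=T^\top\Sigma T$ has eigenvalues $l_j$, and that $A_j=|Tv|^2$ for its corresponding unit eigenvector $v$. The form $v^\top Qv/s_k$ tends to infinity unless the first $k-1$ blocks of $v$ vanish. On that subspace it tends to the form of $T_k^\top\Theta_kT_k$. Hence
$$(\mathrm I+Q/s_k)^{-1}\to\operatorname{diag}\big(0,\ (\mathrm I+T_k^\top\Theta_kT_k)^{-1},\ \mathrm I\big).$$
Almost surely the middle block has simple eigenvalues in $(0,1)$, so its eigenvalues and eigenvectors converge. ∎

## B Proof of Proposition 1

Throughout, $L=\log N$ and $\nu(x,r)=\#\{i:|\lambda_i-x|\le r\}$. Section B.1 defines the good event, and the rest of the proof is deterministic. Section B.2 bounds the local density. Section B.3 partitions the spectrum, Section B.4 bounds the noise, and Section B.5 concludes.

### B.1 The good event

Let $\Psi$ be an injective $C^1$ map from an open subset of $\mathcal W$ into $\mathcal W$. By a change of variables, $\rho(\Psi\lambda)|\det D\Psi|/\rho(\lambda)$ has expectation at most one on the domain of $\Psi$. Markov's inequality and a union bound then show the following. For any fixed family of $N^{O(1)}$ such maps, with probability at least $1-N^{-100}$,
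$$\log\rho(\Psi\lambda)+\log|\det D\Psi(\lambda)|-\log\rho(\lambda)\lesssim L\tag{6}$$
for every $\Psi$ in the family that is defined at $\lambda$.

We use two families. In both, $|t|$ is a power of two between $N^{-C}$ and $N^C$, for a large universal $C$.

- *Translations* add $t$ to all coordinates in an interval of indices. They are defined where the result lies in $\mathcal W$.
- *Resolvent flows* are the maps $\lambda_j\mapsto\lambda_j+tf(\lambda_j-\lambda_k)$, with $k$ fixed and $|t|\,\|f'\|_\infty\le1/2$. Here $f$ is one of
$$f_1(s)=\frac{2\eta s}{(s^2+\eta^2)^2},\qquad f_2(s)=\frac{2\eta^2}{(s^2+\eta^2)^2},$$
and $\eta$ ranges over a grid of mesh $N^{-3}$ in $[1/N,\sqrt N]$.

In the coordinates $\lambda_k$ and $(\lambda_j-\lambda_k)_{j\ne k}$, one sees that a resolvent flow is injective, with Jacobian $\prod_{j\ne k}(1+tf'(\lambda_j-\lambda_k))$. From now on, we assume (6) and $\lambda\in\mathsf A$.

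### B.2 A bound on the local density

Define the local scale
$$R(x)=\min\{R\ge\sqrt L:\ \nu(x,r)\le Rr\text{ for all }r\ge R\}.$$
The definition gives
$$R(x)\le\sqrt N,\qquad R(x')\le2\max\{R(x),|x-x'|\}.\tag{7}$$
For $s\ge\sqrt L$, the Hardy–Littlewood maximal inequality shows that $\{R>s\}$ has Lebesgue measure $\lesssim p/s$. Therefore
$$\int_{\{R>\sqrt L\}}R(x)\,\mathrm dx\lesssim pL.\tag{8}$$

**Lemma 5.** *There is a universal $C_1\ge1$ such that $\nu(\lambda_k,r)\le C_1(L+rR(\lambda_k))$ for all $k$ and all $r>0$.*

*Proof.* Fix $k$. Put $s_j=\lambda_j-\lambda_k$, $r(s)=(s-\mathrm i\eta)^{-1}$ and $r_j=r(s_j)$. Write
$$m=\sum_jr_j=w+\mathrm iv,\qquad m'=\sum_jr_j^2=q+\mathrm i\tilde q.$$
Then $\partial_\eta v=q$ and $\sum_j|r_j|^2=v/\eta$. The term $j=k$ gives $v\ge1/\eta$. We claim that
$$\partial_\eta v\ge-C(1+L/\eta^2)\qquad\text{for }1/N\le\eta\le\sqrt N.\tag{9}$$
Since $|\partial_\eta q|\le2p/\eta^3$, it suffices to treat grid values of $\eta$. If $v<1$, then $|q|\le v/\eta\le v^2<1$. So we may assume $v\ge1$ and $q<0$.

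*A local law.* Let $f_{ij}=(f(s_i)-f(s_j))/(s_i-s_j)$, with $f_{jj}=f'(s_j)$. Define the linear functionals
$$B(f)=\tfrac12\sum_{i,j}f_{ij},\qquad\Lambda(f)=B(f)+\sum_jf(s_j)(\xi_j-\lambda_j).$$
Note that $f_1=\operatorname{Im}r^2$ and $f_2=\eta^{-1}\operatorname{Im}r-\operatorname{Re}r^2$. Both functions therefore satisfy $|f(s_j)|\lesssim|r_j|^2$ and $|f_{ij}|\lesssim|r_i||r_j|/\eta$.

Take $|t|$ comparable to a small constant times $\eta^2/v$. Then $|t|\,\|f'\|_\infty\le1/2$ and $|t|\,\|f\|_\infty\le1$. Apply (6) with both signs of $t$. Using H2 and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get, for $f\in\{f_1,f_2\}$,
$$|\Lambda(f)|\lesssim\frac L{|t|}+\sum_j|f_{jj}|+|t|\Big(\sum_{i,j}f_{ij}^2+\sum_jf(s_j)^2\Big)\lesssim v\Big(1+\frac L{\eta^2}\Big).\tag{10}$$
Here the three sums are $\lesssim v/\eta^2$, $v^2/\eta^4$ and $v/\eta^3$, respectively.

*Using the order.* We have $\sum_jf_1(s_j)=\tilde q$ and $\sum_jf_2(s_j)=v/\eta-q>0$. Let
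$$\mu=\frac{\tilde q}{v/\eta-q},\qquad f(s)=f_1(s)-\mu f_2(s)=\frac{2\eta(s-\mu\eta)}{(s^2+\eta^2)^2}.$$
The numbers $f(s_j)$ sum to zero and change sign once, from negative to positive. By H1, $\sum_jf(s_j)\xi_j\ge0$. Also, $\mu\eta$ is the mean of the $s_j$ under the weights $(s_j^2+\eta^2)^{-2}$, so
$$\sum_jf(s_j)\lambda_j=2\eta\sum_j\frac{(s_j-\mu\eta)^2}{(s_j^2+\eta^2)^2}\le2\eta\sum_j\frac{s_j^2}{(s_j^2+\eta^2)^2}\le2v.$$
The resolvent identity gives $B(r)=-m^2/2$ and $B(r^2)=-mm'$. Hence
$$B(f)=-(w\tilde q+vq)-\mu(-wv/\eta+wq-v\tilde q)=v(\mu\tilde q-q)\ge v(1+\mu^2)|q|.$$
It follows that $\Lambda(f)\ge v\{(1+\mu^2)|q|-2\}$. On the other hand, (10) gives $\Lambda(f)\lesssim(1+|\mu|)\,v\,(1+L/\eta^2)$. This proves (9).

*Integration.* Let $R=R(\lambda_k)$. At $\eta=R$, a dyadic decomposition and the definition of $R$ give $v\lesssim R$. Integrating (9) gives $v\lesssim R+L/\eta$ on $[1/N,R]$. Since $\nu(\lambda_k,\eta)\le2\eta v$, the lemma holds on that range. Smaller radii follow by monotonicity, and larger radii from the definition of $R$. ∎

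### B.3 Clusters and groups

Let $\epsilon_1=1/(32C_1)$. Call $k$ a *cut* if $g_k\ge\epsilon_1/R(\lambda_k)$. The cuts divide the indices into intervals, which we call *clusters*.

Every cluster has at most $K=\lceil2C_1L\rceil$ points. Indeed, suppose that $K$ consecutive gaps starting at $\lambda_s$ contain no cut. Their total length is at most $K\epsilon_1/\sqrt L\le\sqrt L/10$. By (7), $R\ge R(\lambda_s)/2$ along them, so their total length is at most $2K\epsilon_1/R(\lambda_s)$. Lemma 5 then gives $K+1\le C_1(L+2K\epsilon_1)<K$, a contradiction. In particular, every cluster has diameter at most $\sqrt L/10$.

We now merge clusters into *groups*, from left to right. A group $J$ starts at the first unassigned eigenvalue $x_J$. With $R_J=R(x_J)$, it contains all clusters that start in $[x_J,x_J+R_J/4]$. These intervals are disjoint. By (7), $R\in[R_J/2,2R_J]$ on this interval and at every point of $J$. Separating the groups with $R_J\le2\sqrt L$ from the others and using (8), we obtain
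$$\sum_JR_J^2\lesssim pL.\tag{11}$$

Fix a group $J$ and write $R=R_J$. Then $|J|\le R^2$. Every cut with an endpoint in $J$ has a gap of at least $\epsilon_1/(2R)$. For the cut just before $J$, this is clear if the gap exceeds one, and it follows from (7) otherwise.

For $j$ in a cluster $I\subset J$, put $h_j^{\mathrm{ext}}=\sum_{i\notin I}(\lambda_j-\lambda_i)^{-1}$. Put also $F_J=\sum_{|\lambda_i-x_J|>2R}(x_J-\lambda_i)^{-1}$. For every such $j$, and every cut $k$ with an endpoint in $J$,
$$|h_j^{\mathrm{ext}}-F_J|\lesssim LR,\qquad\sum_{i\notin I}\frac1{(\lambda_j-\lambda_i)^2}\lesssim LR^2,\qquad\sum_{i\le k<i'}\frac1{(\lambda_{i'}-\lambda_i)^2}\lesssim L^2R^2.\tag{12}$$
To check this, apply Lemma 5 at dyadic distances $r\gtrsim1/R$. For the first bound, a scale $r\lesssim R$ contributes $O(L/r+R)$, and a larger scale contributes $O(R^2/r)$. For the second, each scale contributes $O(L/r^2+R/r)$. For the third, each scale contributes $O(\min\{L/r+R,\ p/r\}^2)$.

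### B.4 Partial sums of the noise

Set $z_j=\xi_j-\lambda_j+h_j^{\mathrm{ext}}$.

**Lemma 6.** *On each group $J$, the oscillation of $\xi$ is $\lesssim LR_J$. Moreover, $|\sum_{j\in B}z_j|\lesssim L^2R_J$ for every interval $B\subset J$.*

*Proof.* Choose a dyadic $|t|\in[\epsilon_1/(8R),\epsilon_1/(4R)]$. If translating $B$ by $t$ preserves the order, then (6) and H2 give
$$t\sum_{j\in B}(\xi_j-\lambda_j)+\sum_{j\in B,\,i\notin B}\log\Big(1+\frac t{\lambda_j-\lambda_i}\Big)\le CL+t^2|B|.\tag{13}$$

First let $B$ be a union of consecutive clusters. Both signs of $t$ are then allowed. Expand the logarithm, and note that the terms of $\sum_Bh_j^{\mathrm{ext}}$ internal to $B$ cancel. The third bound in (12) gives
$$\Big|\sum_{j\in B}z_j\Big|\lesssim L/|t|+|t|L^2R^2\lesssim L^2R.$$

Next let $B=\{j\}$ be the top index of a cluster, with $t>0$. The logarithms coming from that cluster are nonnegative and can be dropped from (13). The second bound in (12) gives $z_j\le CLR$. In the same way, $z_j\ge-CLR$ at the bottom index.

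By the first bound in (12), $z_j=\xi_j-x_J+F_J+O(LR)$ on $J$. Since $\xi$ is nondecreasing, we conclude that $|\xi_j-x_J+F_J|\lesssim LR$ and $|z_j|\lesssim LR$ throughout $J$. Finally, an arbitrary interval differs from a union of clusters by $O(L)$ indices. ∎

### B.5 Conclusion of the proof

Let $\hat\theta=\Pi_{\mathcal K}(\lambda-h)$, $\omega_j=e^{\tau\lambda_j}$ and $P_j=(\xi_j-\zeta_j)/\omega_j$. By H1, $P$ is nondecreasing. Let $\bar P$ be constant on each cluster, equal to the first value of $P$ there. Then $\bar\xi=\zeta+\omega\bar P$ belongs to $\mathcal K$, with products taken coordinatewise. For $e=\hat\theta-\bar\xi$, the projection inequality gives
$$|e|^2\le\langle\lambda-h-\xi,e\rangle+\langle\xi-\bar\xi,e\rangle.\tag{14}$$

Consider one group $J$. Since $\tau R_J\le1$, we may rescale $\omega$ by a constant so that $\omega\in[1,2]$ on $J$. By Lemma 6 and H3, the oscillation of $P$ on $J$ is then $\lesssim LR_J$. This has two consequences.

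First, $P$ is monotone and clusters have $O(L)$ points, so $\sum_{j\in J}(\xi_j-\bar\xi_j)^2\lesssim L^3R_J^2$. By (11),
$$|\xi-\bar\xi|^2\lesssim pL^4.\tag{15}$$

Second, both $\bar P$ and $e/\omega+\bar P$ are nondecreasing. Hence the total variation of $e$ on $J$ is $\lesssim\max_J|e|+LR_J$.

Now write $\lambda-h-\xi=-z+b-h^{\mathrm{int}}$. Here $h_j^{\mathrm{int}}$ is the part of $h_j$ that comes from the cluster of $j$, and
$$b_j=g_{j-1}^{-1}\mathbf 1\{j-1\text{ is a cut}\}-g_j^{-1}\mathbf 1\{j\text{ is a cut}\}.$$
The partial sums of $b$ in $J$ telescope and are $O(R_J)$. Summation by parts, Lemma 6 and (11) give
$$\langle b-z,e\rangle\lesssim\sum_JL^2R_J\big(\max_J|e|+LR_J\big)\lesssim(pL^5)^{1/2}|e|+pL^4.$$

Within a cluster, $e/\omega$ is nondecreasing. For $i<j$ in the same cluster, this implies $e_j-e_i\ge-2\tau(\lambda_j-\lambda_i)|e_i|$. Summing over the far pairs that lie in a common cluster,
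$$-\langle h^{\mathrm{int}},e\rangle=-\sum\frac{e_j-e_i}{\lambda_j-\lambda_i}\lesssim\tau L\sum_i|e_i|\le L|e|.$$
Substituting these bounds and (15) into (14) gives $|e|^2\lesssim pL^5$. A second use of (15) proves Proposition 1. ∎

## C Proofs of Theorems 1 and 2

### C.1 End of the proof of Theorem 1

**Regret.** The function $G+|\cdot|^2/2$ is convex. With Lemma 1, this shows that H1 to H3 hold everywhere, for $\tau=0$, $\zeta=0$ and $N=p+1$. So Proposition 1 applies.

It remains to treat the exceptional event. Since $\hat\theta$ is nondecreasing, $\langle h,\hat\theta\rangle\ge0$. The projection inequality then gives
$$|\hat\theta-\lambda|^2\le\langle h,\lambda-\hat\theta\rangle\le\langle h,\lambda\rangle\le p^2/2.$$
Also $\lambda_j-\xi_j=\mathbb E[u_j^\top Zu_j\mid\lambda]$, so $\mathbb E|\lambda-\xi|^4\lesssim p^4$. By Cauchy–Schwarz, the exceptional event contributes $O(1)$.

**Lower bound.** Let $\mu$ be the spectrum of $M$, and consider the rule $U\operatorname{diag}(\mu)U^\top$. Its error is $Z-U\operatorname{diag}(\lambda-\mu)U^\top$, whose norm is at most $2\|Z\|_{\mathrm F}$ by the Hoffman–Wielandt inequality. As all gaps of $\mu$ tend to infinity, this error converges to the off-diagonal part of $Z$ in the eigenbasis of $M$. Thus $\limsup\mathcal R^*(M)\le p(p-1)/2$.

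Give $M$ the prior $t\operatorname{diag}(1,\dots,p)+sZ'$, where $Z'$ is an independent copy of $Z$. The Bayes risk is $\frac{s^2}{1+s^2}\cdot\frac{p(p+1)}2$ for every $t$. Let $t\to\infty$, using that $\mathcal R^*$ is bounded, and then let $s\to\infty$. The worst-case regret is at least $p$. ∎

### C.2 Proof of Theorem 2

**Minimax value.** Write $\Sigma=gg^\top$ with $g$ lower triangular. The Cholesky factor of $S$ is distributed as $gT$, and the loss equals $\|(gT)^\top\hat\Omega(gT)-T^\top T\|_{\mathrm F}^2$. The problem is therefore to predict $T^\top T$ from $gT$. Since $\mathbb E\,T^\top T=\operatorname{diag}(c_p,\dots,c_1)$, the constant predictor has risk
$$\mathbb E\operatorname{tr}W^2-|c|^2=np(n+p+1)-|c|^2=\mathfrak r.$$

The triangular group is solvable, hence amenable. By Reiter's property (Reiter, 1968), there are priors $\pi_k$ for $g$ under which the total variation distance between the laws of $gt$ and $g$ tends to zero, for every fixed $t$. By dominated convergence, $\mathbb E[T^\top T\mid gT]\to\mathbb E\,T^\top T$ in $L^1$. Fourth moments are bounded, so the convergence also holds in $L^2$. The Bayes risks thus tend to $\mathfrak r$.

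**Minimaxity.** By Lemma 1, $|\hat\beta-a|\le|\beta-a|$. Together with (4) and Lemma 2, this gives
$$\mathcal R(\hat\Omega,\Sigma)-\mathfrak r\le\mathbb E\big[|\alpha-\beta|^2-|\alpha|^2+|c|^2-4\operatorname{div}_x\beta\big].\tag{16}$$
Let $C_{ji}=\coth((x_j-x_i)/2)$, so that $\alpha_j=n+\sum_{i\ne j}C_{ji}$. For distinct indices,
$$C_{ij}C_{ik}+C_{ji}C_{jk}+C_{ki}C_{kj}=1.$$
The signs of the $C_{ij}$ satisfy the same identity. With $\varphi(t)=\sinh^{-2}(t/2)$, it follows that $|\alpha|^2-|c|^2=2\sum_{i<j}\varphi(x_j-x_i)$.

Put $\kappa_k=C_{k+1,k}-1$, with $\kappa_0=\kappa_p=0$, and $\Phi=\sum_{j\ge i+2}\varphi(x_j-x_i)$. Then
$$\alpha_j-\beta_j=\kappa_{j-1}-\kappa_j,\qquad\varphi(x_{k+1}-x_k)=\kappa_k^2+2\kappa_k,\qquad\operatorname{div}_x\beta=-\Phi.$$
The bracket in (16) equals
$$2\Phi-2\sum_k\kappa_k\kappa_{k+1}-4\sum_k\kappa_k\le2\Phi-2\sum_{k=1}^{p-2}(C_{k+1,k}C_{k+2,k+1}-1).$$
For $s,t>0$, we have $\coth s\coth t-1\ge(\sinh s\sinh t)^{-1}\ge4\sinh^{-2}(s+t)$. By Lemma 3, the bracket is at most $(2\pi^2/3-8)\sum_k\varphi(x_{k+2}-x_k)\le0$.

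**Positivity.** The sequence $\hat\beta_j/l_j$ is the nonincreasing regression of $\beta_j/l_j$ with weights $l_j^2$. Its smallest value is $\sum_{j>k}l_j\beta_j/\sum_{j>k}l_j^2$ for some $k$. The numerator is $n\sum_{j>k}l_j$ plus a nonnegative contribution from each pair of indices.

**Regret.** Let $N=n+1$ and $\mathsf A=\{\max_ja_j\le K_0N\}$, where $K_0\ge2$ is a large universal constant. Since $a_j\le\mathbb E[\|W\|_{\mathrm{op}}\mid l]$,
$$\mathbb P(\mathsf A^c)\le\mathbb E\big(\|W\|_{\mathrm{op}}-(K_0-1)N\big)_+/N\le N^{-100}.$$
Set $\tau=(K_0N)^{-1/2}$ and $\lambda=x/\tau$. The function $\chi(t)=\log(\sinh(t/2)/t)$ is even and smooth, with $|\chi'|\le1/2$ and $0\le\chi''\le1/12$. By (5), $\lambda$ has a density of the form (1), with
$$G=\sum_{i<j}\chi(x_j-x_i)+\frac n2\sum_jx_j+\log F(x).$$
Thus $\xi=\zeta-\tau a/2$, where $\zeta_j=\lambda_j+\tau\sum_i\chi'(x_j-x_i)+\tau n/2$. The set $\mathcal K$ equals $\zeta-\tau\mathcal C/2$. We check the assumptions on $\mathsf A$.

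- The increments of $\zeta$ lie between $g_k$ and $2g_k$, and $\tau^2a_j/2\le1$. This gives H3.
- By Lemma 1, $\xi\in\mathcal K$ and $a_{k+1}-a_k\le a_{k+1}(1-e^{-\tau g_k})\le g_k/\tau$. This gives H1.
- By Jensen's inequality, $\log F(x+w)-\log F(x)\ge-\frac12\sum_ja_j(e^{w_j}-1)$. Take $w=\tau v$, and use $e^s-1\le s+s^2$ for $|s|\le1$ and the convexity of $\chi$. This gives H2.

Since $\chi'(t)=\frac12\coth(t/2)-1/t$, each coordinate of $\zeta-\tau\beta/2$ differs from that of $\lambda-h$ by $O(\tau)$. Projections are 1-Lipschitz, so Proposition 1 yields
$$|\hat\beta-a|^2\lesssim np\log^5n\quad\text{with probability at least }1-2n^{-100}.\tag{17}$$

To treat the exceptional event, note that $|\hat\beta|^2=\langle\beta,\hat\beta\rangle$ because $\mathcal C$ is a cone. For $i<j$, we have $\hat\beta_j-\hat\beta_i\le|\hat\beta_j|(1-l_i/l_j)$ and $C_{ji}(1-l_i/l_j)\le2$. Hence $|\hat\beta|^2\le(n+2p)\sum_j|\hat\beta_j|$, and so $|\hat\beta|\le3n\sqrt p$. Since $\mathbb E|a|^4\lesssim p^2n^4$, the exceptional event contributes $O(1)$.

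**Lower bound.** Let all ratios $\sigma_{j+1}/\sigma_j$ tend to infinity, and apply Lemma 4 with blocks of size one. The ratio $l_j/\sigma_j$ converges to a $\chi^2_{n-p+j}$ variable. The limit of $A_j$ is that variable plus an independent $\chi^2_{j-1}$ variable. By dominated convergence, the rule $b_j=l_j/\sigma_j+j-1$ has limiting risk
$$\mathfrak r-2\sum_j(n-p+j)\le\mathfrak r-np.$$
Now draw $g$ from $\pi_k$ and multiply it on the left by $\operatorname{diag}(t^p,\dots,t)$. The Bayes risk does not change, and the eigenvalue ratios diverge as $t\to\infty$. Since $\mathcal R^*\le\mathfrak r$, letting $t\to\infty$ and then $k\to\infty$ proves the bound. ∎

## D Proof of Theorem 3

The loss of $U\operatorname{diag}(l_j/b_j)U^\top$ is
$$\sum_j\big(A_j/b_j+\log b_j-1\big)-\log\det W.\tag{18}$$

### D.1 The excess risk of an isolated pair

Take $\Sigma$ as in Lemma 4, with blocks of size one or two. The pooled values within each block are positive and their scales separate, so Stein's algorithm eventually does not pool across blocks. By Fatou's lemma, $\liminf\mathcal R_{\mathrm S}(\hat\Sigma^{\mathrm{St}},\Sigma)-\mathfrak r_{\mathrm S}$ is at least the sum of the limiting excess risks of the blocks. A block of size one contributes zero, because its limits satisfy $b_j=c_j=\mathbb EA_j$.

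Consider a block of size two, with $k$ coordinates before it and $k'$ after it. Put $m=n-k+k'\ge2$. Its James–Stein constants are $m\pm1$. Let $\delta$ be the limiting gap between its two log-eigenvalues, and let $Q=\coth(\delta/2)$. The limits of $\alpha_j$ are $m\pm Q$, and the pair is pooled exactly when $Q^2>m$.

By Lemma 4, the limit of $A_j$ is the corresponding variable for a two-dimensional Wishart matrix with $n-k$ degrees of freedom, plus an independent $\chi^2_{k'}$ variable. Apply Lemma 2 in dimension two to the bounded Lipschitz field $\psi_j=1/b_j$. The excess risk of the block is the expectation of
$$\sum_j\alpha_j\psi_j-2+2\operatorname{div}_x\psi-\log\big((m^2-1)\psi_1\psi_2\big).\tag{19}$$

If $Q^2\le m$,/ then $\psi=1/(m\pm Q)$, and (19) equals
$$\frac{Q^2-1}{(m+Q)^2}+\frac{Q^2-1}{(m-Q)^2}-\log\Big(1+\frac{Q^2-1}{m^2-Q^2}\Big)\ge\frac{Q^2-1}{m^2}.$$
If $Q^2>m$, then $\psi=(1+e^{\pm\delta})/(2m)$. With $y=\cosh^2(\delta/2)\in[1,m/(m-1)]$, (19) equals
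$$\frac{2(m-1)y}m-2-\frac{2(2y-1)}m-\log y+\log\frac{m^2}{m^2-1}\ge-\frac{10}m.$$
The excess risk of the block is therefore at least
$$\Delta=m^{-2}\,\mathbb E\big[(Q^2-1)\mathbf 1\{Q^2\le m\}\big]-\frac{10}m\,\mathbb P(Q^2>m).\tag{20}$$

### D.2 Proof of the first two claims

**Claim 1.** Take $\Theta_1=\operatorname{diag}(1,\vartheta)$, and let all other blocks have size one. The determinant of the first limiting block, divided by its squared trace, is
$$V=\frac{Q^2-1}{4Q^2}=\frac{\vartheta T_{11}^2T_{22}^2}{(T_{11}^2+\vartheta T_{21}^2+\vartheta T_{22}^2)^2}.$$
Pooling implies $V>1/8$, and hence $T_{11}^2<8\vartheta T_{22}^2$. As $\vartheta\to0$, this has probability $O(\vartheta^{n/2})$.

On the other hand, $Q^2-1\ge4V$. By Fatou's lemma, the expectation in (20), divided by $\vartheta$, has lower limit at least $4\,\mathbb E[T_{22}^2/T_{11}^2]$. This is positive if $n\ge3$ and infinite if $n=2$. In both cases, $\Delta>0$ for small $\vartheta$.

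**Claim 2.** Take $\lfloor p/2\rfloor$ blocks equal to $\operatorname{diag}(1,e^{-D/\sqrt n})$, where $D$ is a large constant. For $C_0$ large, we have $n\ge D^2$, and every block has $m\in[n/2,2n]$.

The quantity $|\delta-D/\sqrt n|$ is at most the logarithm of the condition number of a white two-dimensional Wishart matrix with at least $n/2$ degrees of freedom. It exceeds $D/(2\sqrt n)$ with probability $\lesssim e^{-\epsilon D^2}$, for a universal $\epsilon>0$. Otherwise $Q^2-1\asymp n/D^2$ and $Q^2\le m$.

Fixing $D$ large gives $\Delta\gtrsim1/n$ for each pair. The worst-case risk of $\hat\Sigma^{\mathrm{St}}$ thus exceeds $\mathfrak r_{\mathrm S}$ by at least a constant times $p/n$. For the sample covariance, the excess is
$$\sum_j\log\frac n{c_j}=-\frac12\sum_j\log\Big(1-\frac{(2j-p-1)^2}{n^2}\Big)\lesssim\frac{p^3}{n^2}.$$
This is smaller when $n\ge C_0p^2$. ∎

### D.3 Proof of the third claim

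In this subsection, constants may depend on $\gamma$, and $n$ is large. Let $\ell(t)=t-1-\log t$. By (18), the regret of a rule $b$ is $\mathbb E\,\mathcal E(b)$, where $\mathcal E(b)=\sum_j\ell(a_j/b_j)$. If $a,b\in\mathsf I^p$, then $\mathcal E(b)\asymp|b-a|^2/n^2$. Note that $c\in\mathsf I^p$.

Let $\mathsf G$ be the event that (17) holds and $a\in\mathsf I^p$. Each $a_j$ lies between the conditional expectations of the extreme eigenvalues of $W$. The bounds of Appendix A and Markov's inequality therefore give $\mathbb P(\mathsf G^c)\lesssim n^{-100}$.

We also have $\mathbb E\|W^{-1}\|_{\mathrm{op}}^4\le\mathbb E(\operatorname{tr}W^{-1})^4\lesssim1$, since the diagonal entries of $W^{-1}$ are inverse $\chi^2_{n-p+1}$ variables. As $\ell(t)\le t+1/t$, the $L^4$ norm of $\mathcal E(b)$ is $\lesssim n^2$ for every $\mathsf I^p$-valued rule.

**Regret.** On $\mathsf G$, our rule satisfies $|b-a|^2\lesssim np\log^6n$, whichever branch is selected. The contribution of $\mathsf G^c$ is negligible. This proves the regret bound.

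**Minimaxity.** Let $\vartheta=\max_j\sigma_j/\sigma_{j+1}$, and let $\varkappa$ be the condition number of $W$. Then $\max_jl_j/l_{j+1}$ lies in $[\vartheta/\varkappa,\vartheta\varkappa]$. By Lemma 2, the rule $b=c$ of Dey and Srinivasan (1985) improves on $\mathfrak r_{\mathrm S}$ by
$$\mathbb E\sum_{i<j}\frac{2l_i}{l_j-l_i}\Big(\frac1{c_i}-\frac1{c_j}\Big)\gtrsim\frac{\vartheta\,\mathbb E\varkappa^{-1}}{n^2}\gtrsim\frac\vartheta{n^2}.\tag{21}$$
It suffices to show that switching to $\bar\beta$ costs less than this.

Let $\mathsf S$ be the event that $\bar\beta$ is selected. On $\mathsf S\cap\mathsf G$, the triangle inequality gives $\mathcal E(c)\gtrsim(p/n)\log^6n$, while $\mathcal E(\bar\beta)\lesssim(p/n)\log^5n$. So switching can only help on this event.

Suppose next that all ratios $l_j/l_{j+1}$ are at most $n^{-3}$. Then $c\in\mathcal C$, so $|\bar\beta-c|\le|\beta-c|\le1$ and no switch occurs. Hence
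$$\mathbb P(\mathsf S)\le\mathbb P(\vartheta\varkappa>n^{-3})\le n^6\vartheta^2\,\mathbb E\varkappa^2\lesssim n^8\vartheta^2.$$
By Hölder's inequality, the total cost of switching is at most
$$\mathbb E\big[\mathcal E(\bar\beta)\mathbf 1_{\mathsf G^c}\mathbf 1_{\mathsf S}\big]\lesssim n^2\,\mathbb P(\mathsf G^c)^{1/4}\,\mathbb P(\mathsf S)^{1/2}\lesssim\vartheta n^{-19}.$$
For $n\ge n_0(\gamma)$, this is smaller than (21), uniformly in $\Sigma$. ∎
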